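# Can a Markovian Surfer Look Markovian? Aggregating Walks on Graphs with Random Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence that Web users have memory often comes from trails whose pages have been grouped into sites or topics. We determine how much memory the grouping alone creates in a broad model. Take any undirected graph with bounded weighted degrees, add a random $d$-regular graph for a fixed $d\ge3$, and let a surfer perform the random walk. With high probability, for **every** grouping at once, the log-likelihood per step gained by moving from first to second order is within constant factors of the smaller of two quantities: the information about the page that the grouping keeps, and the information that it discards. Up to an additive constant, the lower bound extends to non-reversible surfers who use the random links and teleport with constant probability. For the walk on the random graph alone and a bounded number of topics, we also show that no fixed order is adequate.

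**Keywords.** Markov chains, Lumpability, Browsing behavior, Random regular graphs

## 1. INTRODUCTION

The random surfer model says that a user's next page depends only on her current page. Chierichetti, Kumar, Raghavan, and Sarlós [7] tested the model by fitting Markov chains of increasing order to browsing trails. On multi-page trails, higher orders improved the log-likelihood by 11–13%, and they concluded that users are not Markovian.

The states in those experiments were 59 sites in one data set and 40 topics in the other. Some grouping of this kind is hard to avoid, since their own lower bounds show how expensive higher order chains are to learn. But a function of a Markov chain need not be a Markov chain. To interpret the experiment, we need to know what it would report about a surfer with no memory at all. Is the effect of grouping small? If not, can it be removed by choosing better topics, or more of them?

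We answer these questions for a surfer on an arbitrary undirected graph of bounded weighted degree, to which a few random two-way links per page have been added. For a grouping of the $N$ pages, let $K$ be the entropy of the topic of a uniformly random page, and let $L=\log N-K$ be the entropy of the page given its topic. It is easy to see that no amount of history gains more than $O(\min(K,L))$ per step over first order. Our main result, Theorem 3, says that with high probability every grouping attains this bound, already at second order:

$$\text{gain of order 2 over order 1}=\Theta\big(\min(K,L)\big).$$

The topics may have any sizes, and may be chosen with full knowledge of the graph. Thus the surfer looks Markovian only when all pages are merged or none are. For every grouping with between $2$ and $N^{0.99}$ topics, the relative improvement in log-likelihood is bounded below by a positive constant. This does not show that real users are Markovian. It shows that a non-vanishing improvement, even one that survives every choice of topics, does not establish that they have memory.

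Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main theorem and relates the gain to the structure of the graph. Section 5 analyzes that structure and completes the proof. Section 6 treats directed surfers and higher orders, and Section 7 returns to the statistic of [7].

## 2. RELATED WORK

Singer et al. [14] found that first order models are a practical choice for navigation between pages, while higher orders are preferred between topics. In our model this pattern arises from a memoryless surfer.

Exact conditions for a function of a chain to be Markov go back to Burke and Rosenblatt [6] and Kemeny and Snell [11]. Gurvits and Ledoux [10] showed that the property is exceptional for a fixed grouping. Geiger and Temmel [8] characterized higher order lumpability through conditional entropies. These results do not bound the distance from the Markov property uniformly over groupings and over the size of the chain.

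The closest technical work concerns random graphs. Backhausz and Szegedy [1] used entropy inequalities, which are related to Bowen's $f$-invariant [5], to show that random regular graphs are far from covering fixed nontrivial weighted graphs. Lemma 8 adapts their counting method. At the other extreme, asymmetry of random graphs and its robust forms were studied in [12, 13, 9], and Lemma 10 is in that spirit. Our theorem covers both extremes and all scales between them. It also allows an arbitrary background graph and determines the order of magnitude of the observable memory. We know of no earlier result of this kind. Section 6.3 uses the theorem of Backhausz and Szegedy on almost eigenvectors [2].

## 3. PRELIMINARIES

The pages are $V=\{1,\dots,N\}$, and logarithms are natural. A *surfer* is a stationary Markov chain $(Z_i)_{i\in\mathbb Z}$ on $V$, with transition matrix $P$ and stationary law $\pi$. A matrix evaluated on sets denotes the sum of the corresponding entries.

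**DEFINITION 1 (TOPIC MAP).** *A topic map $g$ assigns each page to its class in a partition of $V$. A topic $a$ has density $p_a=|a|/N$. Put*

$$\ell(v)=\log\frac1{p_{g(v)}},\qquad K=\frac1N\sum_v\ell(v),\qquad L=\log N-K,\qquad M=\min(K,L).$$

*Let $m$ be the fraction of pages outside a largest topic, and $s$ the fraction of pages in topics of size at least two.*

The observed trail is $X_i=g(Z_i)$. Write

$$h_k=H(X_k\mid X_0,\dots,X_{k-1}),\qquad h_\infty=\lim_k h_k,\qquad \Gamma_k=h_k-h_{2k}.$$

For an irreducible surfer, the ergodic theorem shows that the log-likelihood per step of the best order $k$ chain on a long trail tends to $-h_k$. So $\Gamma_1$ is the gain of second order over first. For a word $u$ of $k$ topics, let $Q(b\mid u)=\Pr[X_k=b\mid X_0\cdots X_{k-1}=u]$, chosen arbitrarily if $u$ has probability zero.

Throughout, $d\ge3$ is fixed, $dN$ is even, and $G$ is a uniformly random simple $d$-regular graph on $V$ with adjacency matrix $A$. We abbreviate "with probability tending to $1$ as $N\to\infty$" to *w.h.p.* Let $(U_i)$ be the simple random walk on $G$ from a uniform page, and put

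$$Y_i=g(U_i),\qquad \eta_k=H(Y_k\mid Y_0,\dots,Y_{k-1}).$$

**DEFINITION 2.** *A surfer $\alpha$-follows $G$ if $P(u,v)\ge\alpha A(u,v)/d$ and $\pi(v)\ge\alpha/N$ for all $u,v$.*

We use two standard tools. The first is the configuration model [3], in which each page has $d$ ports and the ports are matched uniformly at random. An event of probability $o(1)$ in this model also has probability $o(1)$ for $G$. Any $j$ given disjoint pairs of ports are all matched with probability

$$\frac1{(dN-1)(dN-3)\cdots(dN-2j+1)}\le\Big(\frac e{dN}\Big)^j. \tag{1}$$

The second is expansion [4]. There is $\varphi=\varphi(d)\in(0,1]$ such that w.h.p. $\Pr[U_0\in S,\ U_1\notin S]\ge\varphi|S|/N$ whenever $|S|\le N/2$. Integrating over level sets, every $f:V\to\mathbb R$ with median $f_0$ then satisfies

$$\mathbb E\big(f(U_1)-f(U_0)\big)_+\ge\varphi\,\mathbb E|f(U_0)-f_0|. \tag{2}$$

We work on this event from now on.

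## 4. THE MEMORY CREATED BY AGGREGATION

Let $W$ be a symmetric nonnegative matrix with row sums at most $\Delta$, chosen before $G$. It represents the background graph. It may be dense, so it can include uniform teleportation. The *walk on $W+A$* has

$$P(u,v)=\frac{W(u,v)+A(u,v)}{\deg u},\qquad \deg u=W(u,V)+d.$$

Put $D=\Delta+d$. This walk is reversible. With $\alpha=d/D$, it $\alpha$-follows $G$ and satisfies $\pi(v)\le1/(\alpha N)$.

**THEOREM 3.** *For every $d\ge3$ and $\Delta\ge0$ there is $c>0$ such that, for any $W$ as above, w.h.p. the walk on $W+A$ satisfies*

$$c\,\min(K,L)\ \le\ h_1-h_2\ \le\ h_1-h_\infty\ \le\ \frac Dd\,\min(K,L)$$

*for all topic maps simultaneously.*

The condition $d\ge3$ is needed. If $d=2$ and $W=0$, the graph is a union of cycles. Merging pages along a reflection of each cycle gives an exactly Markov trail with $L\ge\frac12\log2$.

The upper bound is simple. The past and the future are independent given $Z_0$, so

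$$h_1-h_\infty=I(X_1;X_{-1},X_{-2},\ldots\mid X_0)\le\min\big(H(X_1),\,H(Z_0\mid X_0)\big).$$

The uniform law is a mixture in which $\pi$ has weight $\alpha$. By concavity of entropy and of conditional entropy, $K\ge\alpha H(X_1)$ and $L\ge\alpha H(Z_0\mid X_0)$.

For the lower bound we identify two sources of apparent memory.

### 4.1 Returning to a page

A surfer on a sparse graph sometimes retraces her steps by chance. When she does, her history predicts a topic that may otherwise be very surprising.

**LEMMA 4.** *Suppose that the surfer $\alpha$-follows $G$, and let $\rho_k=\alpha^{2k+1}d^{-k}$. For every set $\mathcal F$ of words of length $k+1$,*

$$\Gamma_k\ge\rho_k\,\mathbb E\Big[\mathbf 1\{Y_0\cdots Y_k\in\mathcal F\}\log\frac1{Q(Y_k\mid Y_0\cdots Y_{k-1})}\Big]-\Pr[X_0\cdots X_{k-1}X_{-k}\in\mathcal F].$$

*In particular, $\Gamma_k\ge\rho_k\eta_k-1$.*

PROOF. Let $r$ be the law of $X_k$ given $X_{-k},\dots,X_{k-1}$, and let $q=Q(\cdot\mid X_0\cdots X_{k-1})$. Then $\Gamma_k=\mathbb E\,\mathrm{KL}(r\|q)$. For every positive function $\theta$, the inequality $\log x\le x-1$ gives

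$$\mathrm{KL}(r\|q)\ge\mathbb E_r\log\theta-(\mathbb E_q\theta-1).$$

Take $\theta(b)=1/q(b)$ if $b=X_{-k}$, $q(b)>0$, and $X_0\cdots X_{k-1}b\in\mathcal F$. Take $\theta(b)=1$ otherwise. The subtracted term is then at most $\mathbf 1\{X_0\cdots X_{k-1}X_{-k}\in\mathcal F\}$.

Since $\log\theta\ge0$, we may restrict the first term to the events that $Z_{-j}=Z_j=z_j$ for $0\le j\le k$, where $z_0,\dots,z_k$ is a walk in $G$. Such an event has probability at least

$$\frac\alpha N\prod_{j=1}^k\Big(\frac{\alpha A(z_{j-1},z_j)}d\Big)^2=\rho_k\Pr[U_0\cdots U_k=z_0\cdots z_k].$$

This proves the first claim. For the second, let $\mathcal F$ contain all words and use that cross-entropy is at least entropy. □

The additive loss can be localized when most pages lie in topics of the same size.

**LEMMA 5.** *There are $c_1,C_1>0$, depending only on $d$ and $\Delta$, with the following property. If $\ell=\ell_0$ outside a fraction $r\le1/2$ of the pages, then the walk on $W+A$ has*

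$$\Gamma_1\ge c_1\,\mathbb E|\ell(U_0)-\ell_0|-C_1r.$$

PROOF. Apply Lemma 4 with $k=1$ and $\mathcal F=\{ab:p_b<p_a\}$. We have $Q(b\mid a)\le\pi(b)/\pi(a)\le\alpha^{-2}p_b/p_a$. Each pair in $\mathcal F$ includes a topic on which $\ell\ne\ell_0$. Hence

$$\Gamma_1\ge\rho_1\Big(\mathbb E\big(\ell(U_1)-\ell(U_0)\big)_+-4r\log\frac1\alpha\Big)-\frac{2r}\alpha.$$

Since $\ell_0$ is a median of $\ell$, the claim follows from (2). □

### 4.2 Pages that differ from their topic

Call a page $v$ *deviant* if $|P(v,b)-Q(b\mid g(v))|\ge1/(4D)$ for some topic $b$. Let $\delta$ be the fraction of deviant pages.

**LEMMA 6.** *If $s>0$, the walk on $W+A$ has $\Gamma_1\ge c_2\,\delta^2/s$, where $c_2>0$ depends only on $d$ and $\Delta$.*

PROOF. By reversibility, $X_{-1}$ and $X_1$ are independent and identically distributed given $Z_0$. Therefore

$$B_a:=\Pr[X_{-1}=X_1\mid X_0=a]-\sum_bQ(b\mid a)^2=\mathbb E\Big[\sum_b\big(P(Z_0,b)-Q(b\mid a)\big)^2\,\Big|\,X_0=a\Big].$$

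Pinsker's inequality gives $I(X_{-1};X_1\mid X_0=a)\ge2B_a^2$. The deviant pages give $\sum_a\pi(a)B_a\ge\alpha\delta/(16D^2)$. Singleton topics have $B_a=0$, and the other topics have total stationary mass at most $s/\alpha$. By Cauchy–Schwarz,

$$\Gamma_1\ge2\sum_a\pi(a)B_a^2\ge\frac{2\alpha}s\Big(\frac{\alpha\delta}{16D^2}\Big)^2.\qquad\square$$

## 5. TOPICS IN A RANDOM GRAPH

We now show that no topic map escapes both effects. A direct union bound over all maps is too costly. At each scale we extract, from a hypothetical counterexample, a smaller description of a structure that $G$ is unlikely to contain.

### 5.1 Intermediate topics

**LEMMA 7.** *There are $c_3,C_3>0$, depending only on $d$, such that w.h.p. every topic map has $\eta_1\ge c_3M-C_3$.*

PROOF. Let $\varepsilon=1/100$ and let $C$ be a large constant. It suffices to exclude maps with $M\ge C$ and $\eta_1\le\varphi\varepsilon^2M/2$. Consider such a map.

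Since $\Pr[Y_1=b\mid Y_0=a]\le\min(1,p_b/p_a)$, we have $\eta_1\ge\mathbb E(\ell(U_1)-\ell(U_0))_+$. The mean absolute deviation from the mean is at most twice that from a median, so (2) gives $\mathbb E|\ell(U_0)-K|\le\varepsilon^2M$.

Call a topic *typical* if $|\ell-K|\le\varepsilon M$ on it. All but an $\varepsilon$ fraction of the pages lie in typical topics. There are at most $e^{K+\varepsilon M}$ such topics, each of density at most $e^{-K+\varepsilon M}$.

Let $F$ be the set of ordered pairs $(a,b)$ of typical topics with $\Pr[Y_1=b\mid Y_0=a]\ge e^{-\varepsilon M}$. Each $a$ has at most $e^{\varepsilon M}$ partners, so

$$|F|\le e^{K+2\varepsilon M}\le Ne^{-0.98L}\le N/100.$$

Let $\Omega=\{(u,v):(g(u),g(v))\in F\}$. Then $|\Omega|\le N^2e^{-0.98K}$. By Markov's inequality, $\Pr[(U_0,U_1)\in\Omega]\ge1-3\varepsilon$. Since $d\ge3$, for large $N$ at least $n=\lceil1.4N\rceil$ edges of $G$ have an orientation in $\Omega$.

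Fix $j=\lceil K\rceil$ and put $t=\lfloor e^{1.01j}\rfloor$. The set $\Omega$ is specified by a labeling of $V$ with $t+1$ symbols and a list of at most $N/100$ pairs of symbols. So it has at most

$$(t+1)^{1.02N}\le e^{(1.04j+1)N}$$

possible values. By (1), a fixed value contains $n$ edges with probability at most

$$\frac{(d^2|\Omega|)^n}{n!}\Big(\frac e{dN}\Big)^n\le\big(d\,e^{3-0.98j}\big)^n.$$

Since $1.4\cdot0.98-1.04>1/4$, the product of these two bounds is at most $e^{-jN/4}$ when $C$ is large. The sum over $j\ge C$ is $o(1)$. □

### 5.2 Coarse topics

**LEMMA 8.** *For all $C>0$ and $m_0\in(0,1/2]$ there is $\delta_0>0$ such that w.h.p., for the walk on $W+A$, every topic map with $K\le C$ and $m\ge m_0$ has $\delta\ge\delta_0$.*

PROOF. Let $H_2$ be the binary entropy function. Choose $\varepsilon\in(0,1/4)$ with $H_2(2\varepsilon)+4d\varepsilon<m_0/7$. Put $x_{\max}=e^{C/\varepsilon}$ and $\delta_0=\varepsilon/x_{\max}$. Consider a map with $K\le C$, $m\ge m_0$, and $\delta<\delta_0$.

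*Reducing to boundedly many topics.* Since $K=\int_0^\infty\Pr[\ell(U_0)>x]\,dx\le C$, some $x\in[1,x_{\max}]$ has $\Pr[\ell(U_0)>x]\le\varepsilon/x$. Call a topic *large* if $\ell\le x$ on it, and merge all the others into one topic. The resulting map $\bar g$ has $t\le e^x+1=O(1)$ topics. Each has density at most $1-m_0$, so its entropy satisfies $\bar K\ge m_0$.

Let $E$ be the set of pages that are deviant or lie in the merged topic. Then $|E|\le2\varepsilon N/x$. Since $\log t\le2x$,

$$|E|\le2\varepsilon N,\qquad |E|\log t\le4\varepsilon N.$$

*Describing the neighborhoods.* Let $n_v$ be the vector counting the $G$-neighbors of $v$ in each topic of $\bar g$. If $v\notin E$ lies in topic $a$ and $b$ is large, then

$$\big|n_v(b)-\big(Q(b\mid a)\deg v-W(v,b)\big)\big|<1/4.$$

So $n_v$ is determined by $W$, by $\bar g$, and by the numbers $Q(b\mid a)$ rounded to the nearest multiple of $1/(4D)$. The count for the merged topic follows by subtraction. The rounded table has $O(1)$ possible values, and each $v\in E$ has at most $t^d$ possible vectors. Thus, given $\bar g$, the family $(n_v)$ belongs to a list that does not depend on $G$ and has size

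$$\exp\big(N(H_2(2\varepsilon)+4d\varepsilon)+O(1)\big). \tag{3}$$

*The probability of one description.* Fix $\bar g$ and $(n_v)$, and put $\nu_{ab}=\frac1{dN}\sum_{v\in a}n_v(b)$. We may assume that some matching realizes the family, so $\nu$ is symmetric. To count such matchings, assign a target topic to each port and then match compatible ports. By Stirling's formula, the probability is

$$\prod_v\binom d{n_v}\cdot\frac{\prod_{a<b}(dN\nu_{ab})!\,\prod_a(dN\nu_{aa}-1)!!}{(dN-1)!!}=\prod_v\binom d{n_v}\cdot e^{-\frac{dN}2H(\nu)+O(\log N)}. \tag{4}$$

We bound the multinomial coefficients as follows.

**FACT 9.** *If a nonnegative integer vector $n$ has sum $d\ge3$, then $\log\binom dn\le(d-\frac87)H(n/d)$.*

To see this, let $r$ be the number of nonzero entries. The case $r=1$ is trivial, so assume $r\ge2$. With $\psi(j)=j^j/j!$ we have $\binom dn e^{-dH(n/d)}=\prod_i\psi(n_i)/\psi(d)$. The ratio $\psi(j+1)/\psi(j)=(1+1/j)^j$ is increasing, and equals $2$ at $j=1$ and $9/4$ at $j=2$. The product is therefore largest when the nonzero entries are $(d-r+1,1,\dots,1)$. Hence

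$$\binom dn e^{-dH(n/d)}\le\frac{\psi(d-r+1)}{\psi(d)}\le\frac49\,2^{-(r-2)}\le r^{-8/7}\le e^{-\frac87H(n/d)},$$

which proves the fact.

Now let $\bar h=\frac1N\sum_vH(n_v/d)$. Conditioning reduces entropy, so $\bar h\le H(\nu)-\bar K\le\bar K$. Apart from the $O(\log N)$ term, the logarithm of (4) is at most $N$ times

$$\Big(d-\frac87\Big)\bar h-\frac d2(\bar K+\bar h)=\Big(\frac d2-\frac87\Big)\bar h-\frac d2\bar K\le-\frac87\bar K.$$

There are polynomially many vectors of topic sizes, and at most $e^{N\bar K}$ maps $\bar g$ for each. Together with (3), the total probability is at most

$$\exp\big(N(-m_0/7+H_2(2\varepsilon)+4d\varepsilon)+O(\log N)\big)=o(1).\qquad\square$$

### 5.3 Fine topics

**LEMMA 10.** *For every $C>0$ there is $\delta_1>0$ such that w.h.p., for the walk on $W+A$, every topic map with $s>0$ and $L\le Cs$ has $\delta\ge\delta_1s$.*

PROOF. Put $\varepsilon=1/(40d)$, $S=e^{C/\varepsilon}$, and $\delta_1=\varepsilon/S$. Consider a map with $s>0$, $L\le Cs$, and $\delta<\delta_1s$.

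*Cleaning.* Call a topic, and each of its pages, *clean* if the topic has size between $2$ and $S$ and contains no deviant page. Since $L$ is the average logarithm of the size of a page's topic, at most $\varepsilon sN$ pages lie in topics larger than $S$. At most $\varepsilon sN$ more lie in smaller topics with a deviant page. So there are $n\ge sN/2$ clean pages, and at most $4\varepsilon n$ pages that are neither clean nor singletons.

Let $F$ consist of the edges of $G$ that join a clean page to a clean page or a singleton. For a clean page $v$, let $x_v$ be its degree in $F$ and $r_v$ the size of its topic. Summing over clean pages,

$$\sum_v(d-x_v)\le4d\varepsilon n=n/10. \tag{5}$$

*Edges come in bundles.* Let $a$ be clean, and let $b$ be clean or a singleton. Call the pair *close* if $a=b$ or $W(a,b)\ge1/D$. Closeness depends only on $W$ and the two sets. A clean topic has at most $S\Delta D+1$ close partners, even if every page outside the clean topics is regarded as a singleton.

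Suppose that $a$ and $b$ are joined by $F$ and are not close. Some $u\in a$ has $P(u,b)\ge1/D$. No page of $a$ is deviant, so every $v\in a$ has $P(v,b)>1/(2D)$. This gives $W(v,b)+A(v,b)>1/D$, which forces $A(v,b)\ge1$. The same argument applies from $b$ if it is clean. Hence at least $\max(|a|,|b|)$ edges join the two topics.

Let $q_1$ count these joined, non-close pairs when both topics are clean, and let $q_2$ count them when one is a singleton. Let $f=|F|$, and let $r$ be the number of clean topics. Charging each pair equally to its edges gives

$$f-q_2\ge\sum_v\frac{x_v}2,\qquad f-q_1-q_2\ge\sum_v\frac{x_v}2\Big(1-\frac1{r_v}\Big).$$

We also have $n-r=\sum_v(1-1/r_v)$. Using (5), $d\ge3$, and $r_v\ge2$, we obtain

$$n+q_2-f\le-\frac n2+\frac n{20},\qquad n-r+q_1+q_2-f\le-\frac n4+\frac n{20}. \tag{6}$$

Both right-hand sides are at most $-n/5$.

*Counting.* Fix $n,r,q_1,q_2,f$. We describe the clean topics and $F$ in four steps.

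1. Choose the clean pages, in at most $(eN/n)^n$ ways.
2. Choose a representative of each clean topic and assign the other clean pages, in at most $2^nn^{n-r}$ ways.
3. Record each joined, non-close pair in a list belonging to one of its clean topics. Each list has at most $dS$ entries, so there are $e^{O(n)}n^{q_1}N^{q_2}$ choices.
4. Record each edge at a clean endpoint for which the other topic is close or listed. Each clean page has $O(1)$ candidate neighbors, so there are $e^{O(n)}$ choices.

By (1), a fixed $F$ is present with probability at most $(ed/N)^f$, and $f\le dn$. By (6), the probability that any such structure is present is at most

$$e^{O(n)}\,(N/n)^{\,n+q_2-f}\;n^{\,n-r+q_1+q_2-f}\le e^{O(n)}N^{-n/5}.$$

For each $n$ there are $n^{O(1)}$ choices of the other parameters. The sum over $n\ge2$ is $o(1)$. □

### 5.4 Proof of Theorem 3

It remains to prove the lower bound, and we may assume $M>0$. By Lemmas 4 and 7, there is a constant $C_0$ such that $\Gamma_1\ge\rho_1c_3M/2$ whenever $M\ge C_0$. Two cases remain.

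*Case $K\le C_0$.* Suppose first that $m\le1/2$. Apply Lemma 5 with $\ell_0=\log\frac1{1-m}\le2m$ to get

$$\Gamma_1\ge c_1K-(2c_1+C_1)m.$$

Since $K\ge m\log(1/m)$, there is a constant $m_0\in(0,1/2]$ such that $\Gamma_1\ge c_1K/2$ whenever $m\le m_0$. If $m\ge m_0$, Lemmas 6 and 8 give $\Gamma_1\ge c_2\delta_0^2\ge(c_2\delta_0^2/C_0)K$.

*Case $L\le C_0$.* If $s\le1/2$, Lemma 5 with $\ell_0=\log N$ gives $\Gamma_1\ge c_1L-C_1s$. This is at least $c_1L/2$ when $L\ge2C_1s/c_1$. In all other situations $L\le Cs$, where $C=\max(2C_0,2C_1/c_1)$. Lemmas 6 and 10 then give $\Gamma_1\ge c_2\delta_1^2s\ge(c_2\delta_1^2/C)L$.

All constants and failure probability bounds are uniform in $W$. □

## 6. DIRECTED SURFERS AND HIGHER ORDERS

### 6.1 Surfers who need not be reversible

Consider a PageRank surfer on an arbitrary directed graph. Suppose that at each step she teleports uniformly with probability $\alpha$ and takes a random link of $G$ with probability $\alpha$. She then $\alpha$-follows $G$, so the next theorem applies to her.

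**THEOREM 11.** *Fix $d\ge3$, $\alpha\in(0,1]$, and $k\ge1$. There are $c,C>0$ such that w.h.p. the following hold for every surfer that $\alpha$-follows $G$ and every topic map:*

*(i) $h_1-h_2\ge c\min(K,L)-C$;*

*(ii) $h_k-h_{2k}\ge cK-C$, provided that $K\le(\log N)/(2d^k)$.*

PROOF. Part (i) follows from Lemmas 4 and 7.

For (ii), number the neighbors of each page from $1$ to $d$. For a word $w$ over $\{1,\dots,d\}$, let $vw$ be the page reached from $v$ by following $w$. Define the finer map

$$g'(v)=\big(g(vw)\big)_{|w|<k},$$

and denote its parameters by primes.

For each $j$, the average of $H(g(U_0w))$ over words of length $j$ is at most $K$, by concavity. Hence $K\le K'\le d^kK\le\frac12\log N$, and so $M'\ge K$.

The value $g'(U_1)$ is determined by $g'(U_0)$, the index of the first step, and the topics $g(U_0w)$ with $|w|=k$. Moreover, $g'(U_0)$ contains the topics along all proper prefixes of each such $w$. So the average of $H(g(U_0w)\mid g'(U_0))$ over $|w|=k$ is at most $\eta_k$. It follows that

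$$\eta_1'\le\log d+d^k\eta_k.$$

Lemma 7 applied to $g'$ gives $\eta_k\ge d^{-k}(c_3K-C_3-\log d)$. Lemma 4 completes the proof. □

### 6.2 What a plateau implies

In general, a likelihood curve can be flat for a long time and then rise again. For reversible surfers, flatness from $k$ to $2k$ rules this out, however many pages there are. For a word $u$ of topics, let

$$f_u(z)=\Pr[X_0\cdots X_{|u|-1}=u\mid Z_0=z].$$

Norms below are in $L^2(\pi)$.

**LEMMA 12.** *For every reversible surfer and every map with $t$ topics,*

$$\sum_{|u|=k}\sum_b\|f_{ub}-Q(b\mid u)f_u\|^2\le\sqrt{2\Gamma_k}.$$

*For every $j\ge k$, the expected $\ell_1$ distance between the order $j$ and order $k$ predictions is at most $t^{k/2}(2\Gamma_k)^{1/4}$. In particular, $h_k=h_{2k}$ implies $h_k=h_\infty$.*

The exact statement for $k=1$, and the reflection argument behind it, go back to [6, 11].

PROOF. Put $r_{ub}=f_{ub}-Q(b\mid u)f_u$ and

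$$\xi^+_{ub}=\mathbf 1\{X_0\cdots X_{k-1}=u\}\big(\mathbf 1\{X_k=b\}-Q(b\mid u)\big).$$

Define $\xi^-_{ub}$ in the same way with time reversed. Given $Z_0$, these two variables are independent and each has mean $r_{ub}(Z_0)$. Hence $\|r_{ub}\|^2=\mathbb E[\xi^-_{ub}\xi^+_{ub}]$.

Condition on $X_{-k},\dots,X_{k-1}$, use $|\xi^-_{ub}|\le1$, and sum over $u$ and $b$. The result is at most the expected $\ell_1$ distance between the predictions of orders $2k$ and $k$. By the inequalities of Pinsker and Jensen, this is at most $\sqrt{2\Gamma_k}$.

By the Markov property of $Z$, the order $j$ prediction of $X_k$ is an average of predictions from $(Z_0,X_0,\dots,X_{k-1})$. Its expected distance from the order $k$ prediction is therefore at most $\mathbb E\sum_{u,b}|r_{ub}(Z_0)|$. For each value of $Z_0$, at most $t^k$ terms are nonzero. Cauchy–Schwarz gives the second claim. □

### 6.3 A bounded number of topics

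Theorem 11 says nothing when $K$ is small. For the walk on $G$ itself, we can remove its additive constant when the number of topics is bounded.

**THEOREM 13.** *Fix $d\ge3$, $k\ge1$, $t\ge2$, and $\varepsilon>0$. There is $c>0$ such that, for all large $N$, with probability at least $1-\varepsilon$ the simple random walk on $G$ satisfies $h_k-h_{2k}\ge cK$ for every map with at most $t$ topics.*

PROOF. *One topic contains almost all pages.* Call this topic $0$, and suppose that $0<m\le1/(2d^k)$. At most $N/2$ pages lie within distance $k-1$ of its complement. By expansion, at least $\varphi mN$ pages lie at distance exactly $k$. Following shortest paths from these pages gives

$$\Pr[Y_0=\dots=Y_{k-1}=0,\ Y_k\ne0]\ge\varphi m d^{-k}.$$

For $b\ne0$ we have $Q(b\mid0^k)\le m/(1-km)\le2m$. Lemma 4 with $\mathcal F=\{0^kb:b\ne0\}$ yields

$$\Gamma_k\ge\varphi d^{-2k}m\log\frac1{2m}-m.$$

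Since $K\le m\log(et/m)$, this proves the claim for $m\le m_0$, where $m_0>0$ is a small constant.

*The remaining maps.* As $K\le\log t$, it suffices to bound $\Gamma_k$ below by a constant when $m\ge m_0$. We use the following theorem.

**FACT 14 (Backhausz and Szegedy [2]).** *Fix $d\ge3$. For every $\gamma>0$ there is $\beta>0$ such that, for all large $N$, the following holds with probability at least $1-\gamma$. If $f:V\to\mathbb R$ has mean $0$, norm $1$, and $\|Af/d-\lambda f\|\le\beta$ for some real $\lambda$, then the law of $f(U_0)$ is within Lévy–Prokhorov distance $\gamma$ of a centered Gaussian of variance in $[0,1]$.*

Suppose that no constant works. Then, along a sequence $N_i\to\infty$, with probability at least $\varepsilon/2$ the graph admits a map with at most $t$ topics, $m\ge m_0$, and $\Gamma_k\le1/i$. Apply Fact 14 with $\gamma=\varepsilon2^{-j-2}$ for $j=1,2,\dots$. A union bound lets us choose such graphs and maps so that its conclusion holds, for each fixed $j$, once $i$ is large.

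For a coefficient vector $x$ indexed by words of length $k$, write $f_x=\sum_ux_uf_u$. Pass to a subsequence on which the set of topic names is fixed and all $Q(b\mid u)$ and $\langle f_u,f_{u'}\rangle$ converge. The limiting inner products define a finite-dimensional Hilbert space $\mathcal H$, after quotienting out the vectors of norm zero.

We have $Pf_u=\sum_af_{au}$. By Lemma 12, each $f_{au}$ is within $o(1)$ of a multiple of the function indexed by its prefix of length $k$. So there is a fixed matrix $T$ with

$$\|Pf_x-f_{Tx}\|\to0\quad\text{for every }x.$$

Since $P$ is a self-adjoint contraction, $T$ induces a self-adjoint operator on $\mathcal H$.

The constant function $1=\sum_uf_u$ is an eigenvector of this operator. The indicator of a largest topic is also a sum of functions $f_u$, and its variance is at least $m_0/t$. Hence $\dim\mathcal H\ge2$, and $T$ has a unit eigenvector $x$ orthogonal to $1$.

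After a centering and rescaling that tend to the identity, the functions $f_x$ have mean $0$, norm $1$, and eigenvector error tending to zero. By Fact 14, every limit of their laws is a centered Gaussian, possibly degenerate. But each $f_u$ takes values among the multiples of $d^{-(k-1)}$ in $[0,1]$, so $f_x$ takes values in a fixed finite set. Every limit law therefore has finite support and variance $1$. This is a contradiction. □

We do not know whether Theorem 13 holds with a general background graph $W$, or with a constant independent of $t$.

## 7. AN APPLICATION: LIKELIHOOD CURVES

The statistic reported in [7] is the improvement in log-likelihood relative to first order. With unlimited data, its value at second order is $(h_1-h_2)/h_1$.

**COROLLARY 15.** *In the setting of Theorem 3, the following hold w.h.p.*

*(i) For every $\gamma\in(0,1)$, every map with between $2$ and $N^{1-\gamma}$ topics has $(h_1-h_2)/h_1\ge c'\gamma$, where $c'>0$ depends only on $d$ and $\Delta$.*

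*(ii) If $W=0$, every map with $M$ larger than a constant has $(h_1-h_2)/h_1\ge1/d-O(1/M)$.*

PROOF. In (i), $L\ge\gamma\log N$, so $M\ge\gamma K$. Since $h_1\le(D/d)K$, the claim follows from Theorem 3. In (ii), $h_1=\eta_1$ and $\rho_1=1/d$. Lemma 4 gives $h_1-h_2\ge h_1/d-1$, and Lemma 7 gives $h_1=\Omega(M)$. □

The constants are not optimized, and we do not claim that aggregation accounts for the particular percentages measured in [7]. The corollary shows that zero improvement is the wrong baseline for such measurements. To attribute a gain to the users, one should compare it with the gain of a memoryless surfer on the same link graph, observed through the same topics.
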